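# Uncountable Defects in the Continuity of Polarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Contesse and Penot, the polar of the limit inferior of a sequence of closed convex cones of a Banach space $Y$ is the weak\* closed convex hull of the limit superior of the polars. We count the successive passages to bounded weak\* limits which this closure requires. Every ordinal below $\kappa^+$ occurs when $Y$ contains $\ell_1(\kappa)$, and this is optimal in density $\kappa$. Every ordinal below $\omega_2$ occurs when the weak\* dual contains a topological copy of $\omega_1$. Under the Proper Forcing Axiom, the count is always countable iff $Y$ is reflexive or separable, and is always at most $\omega_1$ iff $Y$ has Corson's property (C). The first equivalence fails under the continuum hypothesis. An application to conjugate functions is given.

Let $(Q_n)$ be a sequence of closed convex cones of a Banach space $Y$. Contesse and Penot [2, Theorems 2.2 and 2.6] proved that

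$$(\liminf_n Q_n)^\circ=\overline{\rm co}\,(c\text{-}\limsup_n Q_n^\circ)=\overline{\rm co}\,(bw^*\text{-}\limsup_n Q_n^\circ),\tag{1}$$

where $c$ stands for weak\* convergence of bounded nets and $bw^*$ for the bounded weak\* topology. In the first equality, unbounded nets enter only through the closure. By the Krein–Šmulian theorem this closure can be replaced by a transfinite succession of passages to $c$-limits. We call the number of passages the *defect* of the sequence. In a reflexive space it is at most 1. As the data are countable, one might expect it to be countable in general.

We show that it can be any ordinal. The examples can be taken decreasing, hence convergent in the sense of Mosco. They can also be taken with period two, in which case they apply to both equalities in (1). We then ask in which spaces large defects appear. Under the Proper Forcing Axiom (PFA) there are three possibilities (Theorem 4.4):

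- If $Y$ is reflexive or separable, all defects are countable.
- If $Y$ is neither, and has Corson's property (C), the largest defect is $\omega_1$.
- If $Y$ fails (C), every ordinal below $\omega_2$ is a defect.

No additional axiom is needed for this when the dual ball is a Valdivia compact. None is needed either for the three constructions, Theorems 3.2, 3.4 and 4.3.

Iterated weak\* derived sets go back to Mazurkiewicz and Banach. Their study for convex sets began with García, Kalenda and Maestre [5]. After the results of [11] and of Silber [14], Ostrovskii [12] proved that the dual of every nonreflexive space contains a convex set of any prescribed countable successor order. This is the closest earlier result. Its proof reduces to a separable subspace, where uncountable orders do not exist. Direct sums of separable examples give uncountable orders in special spaces, but we know of no earlier determination of the uncountable orders, or of the spaces in which they occur. From [12, 14] we borrow the idea of working in a positive cone with increasing weights. For a different operation, the order adherence of solid sets, arbitrarily long iterations are obtained in [1]. Our use of PFA follows Martínez-Cervantes and Poveda [9], who deduced from it that (C) is equivalent to countable tightness of the dual ball.

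Upper estimates are given in Section 1. Section 2 turns suitable convex sets into sequences of cones, and Section 3 constructs such sets. The main difficulty is to go past $\omega_1$ using only topological information on the dual; this is done in Section 4. Section 5 deals with conjugate functions.

## 1. Upper Estimates of the Defect

In the sequel $Y$ is an infinite-dimensional real Banach space with dual $X$, and $B$ is the closed unit ball of the dual space under consideration. Closures, limits and compactness in a dual space refer to the weak\* topology. For subsets $P_n$ of $X$,

$$c\text{-}\limsup_n P_n=\bigcup_{r>0}\ \bigcap_m\ \overline{\textstyle\bigcup_{n\ge m}P_n\cap rB}.$$

For $A\subset X$ let $A^{(0)}=A$, let $A^{(\xi+1)}=\bigcup_{r>0}\overline{A^{(\xi)}\cap rB}$, and take unions at limit ordinals. These operations preserve convexity, commute with translations and dilations, and satisfy

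$$(A^{(\xi)})^{(\eta)}=A^{(\xi+\eta)},\qquad A_1^{(\xi)}+A_2^{(\xi)}\subset(A_1+A_2)^{(\xi)}.\tag{2}$$

The *order* $o(A)$ of a convex set is the first $\xi$ with $A^{(\xi)}=A^{(\xi+1)}$. By the Krein–Šmulian theorem it is also the first $\xi$ with $A^{(\xi)}=\overline A$. If $0\in\overline A$, the *rank* $\rho(A)$ is the first $\xi$ with $0\in A^{(\xi)}$.

As for ordered spaces, a cone $P$ is called *normal* if it is closed and convex and there is a constant $N$ with $\|p\|\le N\|p+q\|$ for $p,q\in P$.

**1.1. Lemma.** *Let $T$ be an adjoint operator between dual Banach spaces.*

(a) *One has $T(A^{(\xi)})\subset(TA)^{(\xi)}$ for all $A$ and $\xi$.*

(b) *Suppose $P$ is a normal cone and $\|p\|\le N\|Tp\|$ on $P$. Then $TP$ is normal, and $\rho(TG)=\rho(G)$ for every convex $G\subset P$ with $0\in\overline G$.*

(c) *If $T:X\to Z^*$ is the restriction to a closed subspace $Z$ of $Y$, then $(T^{-1}A)^{(\xi)}=T^{-1}(A^{(\xi)})$ for $A\subset Z^*$.*

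*Proof.* Assertion (a) follows by induction, and (c) is [12, Lemma 3.1].

In (b), a net of $P$ with bounded image is bounded and has a subnet converging in $P$. Hence (a) is an equality for $A\subset P$. Taking $A=P$ we see that $TP$ is closed. It is normal because $\|p\|$ and $\|Tp\|$ are comparable on $P$. The ranks agree because $T$ vanishes on $P$ only at 0. ∎

**1.2. Definition.** The *defect* of a sequence $(Q_n)$ of closed convex cones of $Y$ is the order of ${\rm co}(c\text{-}\limsup Q_n^\circ)$. The set of all defects is denoted by $\Delta(Y)$. An ordinal is *realized* in $Y$ if it is the defect of a decreasing sequence and also of a sequence with period two.

For a decreasing sequence the convex set in this definition is $(\bigcup_nQ_n^\circ)^{(1)}$. For a sequence with period two it is $Q_1^\circ+Q_2^\circ$, whether the limit superior is taken for $c$ or for $bw^*$. Thus, by Lemma 1.1(c), an ordinal realized in a closed subspace of $Y$ is realized in $Y$.

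The space $Y$ has *property* (C) if every family of closed convex subsets of $Y$ with empty intersection has a countable subfamily with empty intersection. By Pol's theorem [13], this holds iff every point in the closure of a bounded set $A\subset X$ lies in the closed convex hull of a countable subset of $A$.

We call a strictly increasing family $(K_\xi)_{\xi<\omega_1}$ of compact convex sets a *long chain*.

**1.3. Proposition.** *Let $A$ be a convex subset of $X$.*

(a) *If $Y$ has density $\kappa$, then $o(A)<\kappa^+$.*

(b) *If $o(A)\ge\omega_1$, then $X$ contains a long chain.*

(c) *If $Y$ is reflexive, then $o(A)\le1$.*

(d) *If $Y$ has property* (C), *then $o(A)\le\omega_1$.*

*Proof.* Put $K_{n,\xi}=\overline{A^{(\xi)}\cap nB}$. If $K_{n,\xi}=K_{n,\xi+1}$ for every $n$, then $o(A)\le\xi+1$. So if $o(A)\ge\theta^+$ for an infinite cardinal $\theta$, there is an $n$ such that $K_{n,\xi}\ne K_{n,\xi+1}$ for $\theta^+$ values of $\xi$. For $\theta=\aleph_0$ this gives (b).

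For $\theta=\kappa$ it is impossible. Indeed $nB$ has a base of cardinality at most $\kappa$, and a basic open set can meet $K_{n,\xi+1}$ and miss $K_{n,\xi}$ for at most one $\xi$. This proves (a).

Assertion (c) holds because $A^{(1)}$ contains the norm closure of $A$. Finally, a countable subset of $A^{(\omega_1)}\cap nB$ lies in some $A^{(\xi)}$ with $\xi<\omega_1$, so its closed convex hull lies in $A^{(\xi+1)}$. Pol's theorem yields (d). ∎

These estimates concern arbitrary convex sets. They therefore apply to both equalities in (1), and to the nonsequential families of [2].

## 2. Conical Hulls and Normal Cones

We first pass from convex sets to sequences of cones, using conical hulls as in [2, Section 3].

**2.1. Lemma.** *Let $Z$ be a closed subspace of $Y$ of codimension at least 2. Let $A\subset Z^*$ be a nonempty convex set with $A+P=A$ and $\overline A=K+P$, where $P$ is a closed convex cone and $K$ is compact and convex. If $o(A)=2+\alpha$, then $\alpha$ is realized in $Y$.*

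*Proof.* In the dual of $E=Z\times\mathbb R$ consider the convex cone

$$C=\mathbb R_+(A\times\{1\})\cup(P\times\{0\}).$$

It lies in the closed cone $\mathbb R_+(K\times\{1\})+P\times\{0\}$, whose section at height 0 is $P\times\{0\}$. At positive heights we may divide by the last coordinate. By induction,

$$C^{(\xi)}=\mathbb R_+(A^{(\xi)}\times\{1\})\cup(P\times\{0\}).$$

Hence $o(C)=2+\alpha$ and $o(C^{(2)})=\alpha$. As $E\times\mathbb R$ embeds in $Y$, it suffices to realize $\alpha$ in $E\times\mathbb R$. By the bipolar theorem we may prescribe the polars of the cones.

Let $M=\overline{C\cap B}$, so that $0\in M$ and $\bigcup_n nM=C^{(1)}$. The closed convex cones $\mathbb R_+(nM\times\{1\})$ increase, with union $(C^{(1)}\times\,]0,\infty[)\cup\{0\}$. Their $c$-limit superior is $C^{(2)}\times\mathbb R_+$, which has order $\alpha$.

Let $M'=\overline{C^{(1)}\cap B}$. The two closed convex cones $\mathbb R_+(M'\times\{1\})$ and $\mathbb R_+(0,-1)$ have sum $C^{(2)}\times\mathbb R$, which also has order $\alpha$. ∎

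The next lemma is the source of all our lower estimates.

**2.2. Lemma.** *Let $P\subset X$ be a normal cone, let $L$ be a nonempty compact convex set and let $u\in X$. For nonempty $G\subset P$ put*

$$\Phi(G)=\{(1-t)l+t(u+g)+p:\ t\in[0,1],\ l\in L,\ g\in G,\ p\in P\}.$$

*Then $\Phi(G)^{(\xi)}\subset\Phi(G^{(\xi)})$ for every $\xi$.*

*Proof.* Since $\Phi$ commutes with unions, it suffices to take $\xi=1$. Let a bounded net

$$x_j=(1-t_j)l_j+t_j(u+g_j)+p_j$$

converge to $x$. By normality $(t_jg_j)$ and $(p_j)$ are bounded. Along a subnet, $t_j\to t$, $l_j\to l\in L$, $t_jg_j\to q\in P$ and $p_j\to p\in P$. If $t>0$, then $q/t\in G^{(1)}$. If $t=0$, then $x=l+q+p\in L+P$. In both cases $x\in\Phi(G^{(1)})$. ∎

Note that $\Phi(G)$ is convex when $G$ is. Let us say that an infinite bounded family $(u_j)$ is *$P$-separated* if

$$u_j\notin\overline{\rm co}\{u_k:k\ne j\}+P\qquad\text{for every }j.$$

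**2.3. Proposition.** *Let $P$ be normal, let $(u_j)$ be $P$-separated and let $K=\overline{\rm co}\{u_j\}$. For each $j$ let $G_j\subset P$ be convex with $0\in\overline{G_j}$. Then there is a convex set $A$ with*

$$A+P=A,\qquad \overline A=K+P,\qquad o(A)=\sup_j\rho(G_j).$$

*Proof.* Let $D=\overline{\rm co}\{\frac12(u_j+u_k):j\ne k\}$. We claim that

$$K=\bigcup_j{\rm co}(D\cup\{u_j\}).\tag{3}$$

In a convex combination of the $u_j$, two terms $au_j+bu_k$ with $j\ne k$ and $0<a\le b$ can be replaced by $2a\cdot\frac12(u_j+u_k)+(b-a)u_k$. After finitely many steps at most one $u_j$ remains besides the midpoints. So the right side of (3) contains ${\rm co}\{u_j\}$.

Every accumulation point of the family belongs to $D$, since each of its convex neighborhoods contains a midpoint. Thus the union of $D$ with the whole family is compact. The right side of (3) is the union of the segments joining $D$ to this compact set, so it is compact too. This proves (3).

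Put $\alpha=\sup_j\rho(G_j)$ and

$$A={\rm co}\Big(D\cup\bigcup_j(u_j+G_j)\Big)+P.$$

This set lies in the closed set $K+P$. By (2), the convex set $A^{(\alpha)}$ is stable under addition of $P$. It contains $D$ and all the $u_j$, so $A^{(\alpha)}=K+P$ by (3).

Given $\xi<\alpha$, choose $j$ with $\rho(G_j)>\xi$. Let $K_j=\overline{\rm co}\{u_k:k\neq j\}$ and

$$L=\{(1-s)x+su_j:\ x\in K_j,\ 0\le s\le\tfrac12\}.$$

This compact convex set contains $D$ and $K_j$. Hence $A\subset\Phi(G_j)$, where $\Phi$ is formed with $L$ and $u=u_j$. If $u_j\in A^{(\xi)}$, Lemma 2.2 gives a relation

$$(1-t)(1-s)(u_j-x)=tg+p$$

with $t\in[0,1]$, $s\le\frac12$, $x\in K_j$, $g\in G_j^{(\xi)}$ and $p\in P$. Separation forces $t=1$. Then $g+p=0$, so $g=0$ by normality, contrary to the choice of $j$. Thus $A^{(\xi)}\ne K+P$. ∎

**2.4. Corollary.** *Let $Z$ be a closed subspace of $Y$ of codimension at least 2. Suppose $Z^*$ contains a normal cone $P$ and a $P$-separated family of cardinality $\kappa$. Let $\alpha<\kappa^+$. If $P$ contains a convex set of rank $\beta+1$ for each $\beta<2+\alpha$, then $\alpha$ is realized in $Y$.*

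*Proof.* Index these sets, with repetitions, by the members of the separated family. Then apply Proposition 2.3 and Lemma 2.1. ∎

## 3. Construction of Uncountable Defects

Let $P\subset X$ be a convex cone, and let $(y_i)_{i\in I}$ be a bounded family in $Y$ whose members are nonnegative on $P$. For $S\subset J\subset I$ we introduce the convex set

$$H_J(S)=\big\{h\in P:\ \{i\in J:\langle h,y_i\rangle<1\}\text{ is a finite subset of }S\big\}.$$

An infinite set $J\subset I$ is called *admissible* if 0 is the limit of a bounded net each term of which lies in some $H_J(S)^{(\xi)}$ with $S$ and $\xi$ countable. Here $S$ and $\xi$ may depend on the term. When $J$ is countable we require $\xi=0$.

**3.1. Proposition.** *Let $\kappa$ be an infinite cardinal. Suppose $I$ has an admissible subset of cardinality $\theta$ for every infinite regular cardinal $\theta\le\kappa$. Then $P$ contains a convex set of rank $\alpha+1$ for every $\alpha<\kappa^+$.*

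*Proof.* Let $R:X\to\ell_\infty(I)$ be the adjoint operator $Rx=(\langle x,y_i\rangle)_{i\in I}$. We construct by induction convex sets $G_\alpha\subset P$ such that

$$0\in G_\alpha^{(\alpha+1)},\qquad \|v\|\ge1\quad\text{for all }v\in(RG_\alpha)^{(\alpha)}.\tag{4}$$

By Lemma 1.1(a), this implies $\rho(G_\alpha)=\alpha+1$. For $\alpha=0$ take $G_0=H_J(J)$ with $J$ countable and admissible.

Let $\alpha>0$. If $\alpha=\beta+1$, put $\theta=\aleph_0$ and $\Gamma=\{\beta\}$. Otherwise let $\theta$ be the cofinality of $\alpha$, and let $\Gamma$ be a cofinal subset of $\alpha$ of cardinality $\theta$. Choose an admissible set $J$ of cardinality $\theta$ and a surjection $i\mapsto(\beta_i,n_i)$ of $J$ onto $\Gamma\times\{1,2,\dots\}$. Define

$$G_\alpha={\rm co}\bigcup_{F\subset J,\ F\text{ finite}}\Big(H_J(F)+\sum_{i\in F}n_iG_{\beta_i}\Big).$$

Suppose $S\subset J$ and $\beta_i<\gamma$ for all $i\in S$. Then $0\in G_{\beta_i}^{(\gamma)}$ for these $i$, and (2) gives

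$$H_J(S)^{(\xi)}\subset G_\alpha^{(\gamma+\xi)}.$$

When $\theta=\aleph_0$ we use this with $\gamma=\alpha$ and $\xi=0$. When $\theta$ is uncountable and $S,\xi$ are countable, we can take $\gamma<\alpha$, and then $\gamma+\xi<\alpha$. In either case the net provided by admissibility lies in $G_\alpha^{(\alpha)}$. This proves the first half of (4).

Now fix $i\in J$, and let $e_i$ be the corresponding unit vector of $\ell_\infty(I)$. A generator $x=h+\sum_{k\in F}n_kg_k$ of $G_\alpha$ satisfies $Rx\ge e_i$ if $i\notin F$, and $Rx\ge n_iRg_i$ if $i\in F$. Therefore

$$RG_\alpha\subset\Phi(n_iRG_{\beta_i}),$$

where $\Phi$ is formed with $L=\{e_i\}$, $u=0$ and the positive cone of $\ell_\infty(I)$. By Lemma 2.2 and the induction hypothesis, each $v\in(RG_\alpha)^{(\beta_i)}$ satisfies $v\ge(1-t)e_i+tn_iw$ for some $t\in[0,1]$ and some $w\ge0$ with $\|w\|\ge1$. Consequently

$$v(i)\ge1-t\ge1-\|v\|/n_i.$$

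Let $\beta\in\Gamma$, and let $v$ be the limit of a net of $(RG_\alpha)^{(\beta)}$ bounded by $r$. Then $v(i)\ge1-r/n_i$ whenever $\beta_i=\beta$. These $n_i$ are unbounded, so $\|v\|\ge1$. Since

$$(RG_\alpha)^{(\alpha)}=\bigcup_{\beta\in\Gamma}(RG_\alpha)^{(\beta+1)},$$

the second half of (4) follows. ∎

**3.2. Theorem.** *Let $\kappa$ be an infinite cardinal. If $Y$ contains an isomorphic copy of $\ell_1(\kappa)$, every ordinal below $\kappa^+$ is realized in $Y$. If moreover $Y$ has density $\kappa$, then $\Delta(Y)=[0,\kappa^+[$.*

*Proof.* Dropping two coordinates, we obtain a copy $Z$ of $\ell_1(\kappa)$ of codimension at least 2. Let $(y_i)$ be its unit vectors, and let $P$ be the positive cone of $\ell_\infty(\kappa)$. Every infinite $J\subset\kappa$ is admissible, as shown by the net $(1_{J\setminus F})$ indexed by the finite sets $F\subset J$. The family $(-e_j)_{j<\kappa}$ is $P$-separated, as one sees from the $j$th coordinate. Apply Proposition 3.1, Corollary 2.4 and Proposition 1.3(a). ∎

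For instance, the defects in $\ell_\infty$ and in $L_\infty[0,1]$ are exactly the ordinals of cardinality at most $2^{\aleph_0}$.

We turn to the converse of Proposition 1.3(b). The following lemma belongs to the circle of results of [6] on the Kunen–Shelah properties. We give a direct proof of the form we need.

**3.3. Lemma.** *If $X$ contains a long chain, there are $\delta>0$ and bounded families $(u_\xi)_{\xi<\omega_1}$ in $X$ and $(z_\xi)_{\xi<\omega_1}$ in $Y$ such that*

$$\langle u_\xi-u_\eta,z_\xi\rangle\ge\delta\qquad(\eta\ne\xi).\tag{5}$$

*Proof.* A nondecreasing real function on $\omega_1$ is bounded. So we may suppose the members $K_\xi$ of the chain are nonempty subsets of $B$. Let $K$ be their union. By separation, after passing to a cofinal subchain, we find $s\in\,]0,1[$ and unit vectors $z_\xi$ with

$$b_\xi:=\sup_K z_\xi\ge\sup_{K_\xi}z_\xi+2s.$$

The supremum $b_\xi$ is attained at some $a_\xi\in K$, since every countable subset of $K$ lies in a member of the chain.

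We select $\aleph_1$ indices recursively. Let $S$ be the countable set already selected. The images of the $K_\xi$ under $x\mapsto(\langle x,z_\eta\rangle)_{\eta\in S}$ are increasing closed subsets of the compact metrizable space $[-1,1]^S$, so they are eventually constant. Hence we can select $\xi$ above $S$ such that $K_\xi$ contains all the $a_\eta$ with $\eta\in S$, as well as a point $k_\xi$ agreeing with $a_\xi$ on all the $z_\eta$ with $\eta\in S$. Put $u_\xi=a_\xi-sk_\xi$.

For selected indices we obtain

$$\begin{aligned}
\langle u_\xi,z_\xi\rangle&\ge(1-s)b_\xi+2s^2,\\
\langle u_\eta,z_\xi\rangle&=(1-s)\langle a_\eta,z_\xi\rangle\le(1-s)b_\xi&&(\eta>\xi),\\
\langle u_\eta,z_\xi\rangle&\le b_\xi-2s+s\le(1-s)b_\xi&&(\eta<\xi).
\end{aligned}$$

Thus (5) holds with $\delta=2s^2$. ∎

Recall that $Y$ is a *Grothendieck space* if every weak\* null sequence of $X$ is weakly null. A nonreflexive space with sequentially compact dual ball is not a Grothendieck space, by the Eberlein–Šmulian theorem.

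**3.4. Theorem.** *Suppose $Y$ is not a Grothendieck space. The following assertions are equivalent:*

(a) *$\Delta(Y)$ contains an uncountable ordinal;*

(b) *$X$ contains a long chain;*

(c) *$\omega_1$ is realized in $Y$.*

*They hold whenever $Y$ has an uncountable biorthogonal system.*

*Proof.* If $(u_\xi)_{\xi<\omega_1}$ are normalized functionals of a biorthogonal system, the sets $\overline{\rm co}\{u_\eta:\eta\le\xi\}$ form a long chain. In view of Proposition 1.3(b), it remains to deduce (c) from (b).

Write $Y=Z\oplus F$ with $Z$ closed and $\dim F=2$. In Lemma 3.3, keep an uncountable set of indices on which the restrictions $u_\xi|_F$ are sufficiently close to each other. Restricting the $u_\xi$ to $Z$ and projecting the $z_\xi$ onto $Z$, we get (5) in the pair $(Z^*,Z)$, with a smaller $\delta$.

The space $Z$ is not a Grothendieck space either. So there are a weak\* null sequence $(w_m)$ in $Z^*$ and $\psi\in Z^{**}$ with $\psi(w_m)\ge1$. The operator $Ua=\sum a_mw_m$ on $\ell_1$ is the adjoint of an operator $U_*:Z\to c_0$, and

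$$\|a\|\le\|\psi\|\,\|Ua\|\qquad(a\in\ell_1^+).$$

Proposition 3.1 applies to $\ell_1^+$ with $\kappa=\aleph_0$ and $y_i=1_{\{0,\dots,i\}}\in c_0$, since the unit vectors of $\ell_1$ show that $\mathbb N$ is admissible. By Lemma 1.1(b), the cone $P=U\ell_1^+$ is normal and contains convex sets of all countable successor ranks.

Let $N=2\|\psi\|\sup\|u_\xi\|$ and $0<\varepsilon<\delta/(1+N)$. As $c_0$ and $\mathbb R$ are separable, we may pass to an uncountable subfamily and find $z\in Z$ such that

$$\|U_*(z_\xi-z)\|\le\varepsilon,\qquad|\langle u_\xi-u_\eta,z\rangle|\le\varepsilon\qquad\text{for all }\xi,\eta.$$

Suppose $u_\xi-x=Ua$ with $a\ge0$ and $x\in\overline{\rm co}\{u_\eta:\eta\ne\xi\}$. Then $\|a\|\le N$, and

$$\delta\le\langle u_\xi-x,z_\xi\rangle=\langle u_\xi-x,z\rangle+\langle a,U_*(z_\xi-z)\rangle\le(1+N)\varepsilon,$$

which is false. So $(u_\xi)$ is $P$-separated, and Corollary 2.4 applies with $\kappa=\aleph_1$ and $\alpha=\omega_1$. ∎

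## 4. Characterization of Corson's Property

We endow $\omega_1=[0,\omega_1[$ with its order topology. Every continuous real function on $\omega_1$ is bounded and eventually constant. Let $C_0$ be the space of those which are eventually 0. Its dual is $\ell_1(\omega_1)$. For $\nu\in\ell_1(\omega_1)$ we write $\hat\nu(\gamma)=\nu([0,\gamma])$, and we denote the total signed mass by $\tau(\nu)$. The Dirac measure at $\gamma$ is $\delta_\gamma$.

A copy of $\omega_1$ in $X$ yields an operator from $\ell_1(\omega_1)$ into $X$. We shall see that the norm of the image controls $\tau(\nu)$, but it need not control $\|\nu\|$. To apply Lemma 1.1(b), we therefore build a closed cone on which an auxiliary variable in $\ell_1=c_0^*$ bounds the negative part of $\nu$.

**4.1. Lemma.** *The dual of $c_0\times C_0$ contains a normal cone $P_0$ with the following properties.*

(a) *If $(a,\nu)\in P_0$, then $a\ge0$ and $\|\nu^-\|\le\|a\|$.*

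(b) *For every $\alpha<\omega_2$, $P_0$ contains a convex set of rank $\alpha+1$.*

*Proof.* For each $\gamma<\omega_1$ fix an injection $r_\gamma:[0,\gamma[\,\to\mathbb N$. Let $P_0$ consist of the pairs $(a,\nu)$ such that $a\ge0$, $\hat\nu\ge0$ and

$$\sum_{j=1}^k\big(\hat\nu(\beta_j)-\hat\nu(\gamma_j)\big)\le a_0+\dots+a_m\tag{6}$$

whenever $\gamma_1,\dots,\gamma_k$ are distinct, $\beta_j<\gamma_j$ and $r_{\gamma_j}(\beta_j)\le m$ for all $j$. All these inequalities involve weak\* continuous linear forms, so $P_0$ is a closed convex cone.

Bound the right side of (6) by $\|a\|$. Take for $\beta_j$ the predecessor of $\gamma_j$ if it exists, and let $\beta_j$ increase to $\gamma_j$ otherwise. We get $-\sum_j\nu(\{\gamma_j\})\le\|a\|$ for distinct $\gamma_j>0$. As $\nu(\{0\})\ge0$, this proves (a). It follows that

$$\|a\|+\|\nu\|\le3\sum_m a_m+\tau(\nu)\qquad\text{on }P_0.\tag{7}$$

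The right side is a norm continuous linear form, so $P_0$ is normal.

To prove (b) we use Proposition 3.1 with $\kappa=\aleph_1$. The index set is the disjoint union of $\mathbb N$ and $\omega_1$, and the corresponding forms are $a_0+\dots+a_m$ and $\hat\nu(\gamma)$. The sequence $(e_m,0)$ shows that $\mathbb N$ is admissible. Let us show that $J=\omega_1$ is admissible.

Consider a set $W=[\xi,\omega_1[\,\setminus F$, where $F$ is a finite subset of $[\xi,\omega_1[$. Put

$$\nu_W=\delta_\xi-\sum_{\gamma\in F}(\delta_\gamma-\delta_{\gamma+1}),\qquad a_W=\sum_{\gamma\notin W}e_{m(\gamma,W)},$$

where

$$m(\gamma,W)=\min\{r_\gamma(\beta):\beta\in W,\ \beta<\gamma\},$$

with $\min\emptyset=\infty$ and $e_\infty=0$. Only the elements of $F$ contribute to $a_W$. Since $\hat\nu_W=1_W$, the pair $p_W=(a_W,\nu_W)$ depends only on $W$.

This pair lies in $P_0$. Indeed, a term on the left of (6) is positive only if $\beta_j\in W$ and $\gamma_j\notin W$. In that case it equals 1, and $m(\gamma_j,W)\le m$, so that $\gamma_j$ contributes 1 to the right side.

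Fix $\zeta<\omega_1$ and put $H=H_J([0,\zeta[)$. We prove by induction on $\xi\le\zeta$ that

$$p_{[\xi,\omega_1[\,\setminus F}\in H^{(\xi+1)}\qquad\text{for every finite }F\subset[\xi,\zeta[.\tag{8}$$

For $\xi=0$ this point lies in $H$. The successor step follows from

$$[\xi+1,\omega_1[\,\setminus F=[\xi,\omega_1[\,\setminus(F\cup\{\xi\}).$$

Let $\lambda\le\zeta$ be a limit ordinal and let $F\subset[\lambda,\zeta[$ be finite. Put $W_\xi=[\xi,\omega_1[\,\setminus F$ for $\xi\le\lambda$. As $\xi\uparrow\lambda$ we have $\nu_{W_\xi}-\nu_{W_\lambda}=\delta_\xi-\delta_\lambda\to0$. For $\gamma\in F$, the sets $W_\xi\cap[0,\gamma[$ decrease to $W_\lambda\cap[0,\gamma[$. Since $r_\gamma$ is injective, $m(\gamma,W_\xi)\to m(\gamma,W_\lambda)$ in $\mathbb N\cup\{\infty\}$. Thus $p_{W_\xi}\to p_{W_\lambda}$. This net is bounded because $F$ is fixed, and it lies in $H^{(\lambda)}$. This proves (8).

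Taking $\xi=\zeta$ and $F=\emptyset$ gives $(0,\delta_\zeta)\in H_J([0,\zeta[)^{(\zeta+1)}$. The bounded net $(0,\delta_\zeta)_{\zeta<\omega_1}$ converges to 0, so $J$ is admissible. ∎

**4.2. Lemma.** *Let $Z$ be a Banach space. Let $\gamma\mapsto x_\gamma$ be a continuous map of $\omega_1$ into $Z^*\setminus\{0\}$ which tends to 0 as $\gamma\uparrow\omega_1$. After restricting to a closed unbounded subset of $\omega_1$ and enumerating it increasingly, one can arrange the following.*

(a) *The adjoint operator $V\nu=\sum_\gamma\nu(\{\gamma\})x_\gamma$ from $C_0^*$ into $Z^*$ is injective.*

(b) *There is a constant $N$ with $|\tau(\nu)|\le N\|V\nu\|$ for all $\nu$.*

(c) *There are a weak\* null sequence $(w_m)$ in $Z^*$ and $\psi\in Z^{**}$ with $\psi(w_m)\ge1$ and $\psi\circ V=0$.*

*Proof.* The family is bounded by the uniform boundedness principle, and $V$ is the adjoint of $z\mapsto(\langle x_\gamma,z\rangle)_\gamma\in C_0$. The hypotheses and each of the conclusions persist under restriction to a closed unbounded set. So we may treat the conclusions separately.

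(a) Choose $z_\gamma$ with $\langle x_\gamma,z_\gamma\rangle=1$, and $f(\gamma)<\omega_1$ such that $\langle x_\beta,z_\gamma\rangle=0$ for $\beta\ge f(\gamma)$. Restrict to the closed unbounded set of those $\beta$ for which $f(\gamma)\le\beta$ whenever $\gamma<\beta$. If $\nu\ne0$ and $\gamma$ is its first atom, then $\langle V\nu,z_\gamma\rangle=\nu(\{\gamma\})\ne0$.

(b) Suppose the estimate holds on no final segment. Then for all $k\ge1$ and $\gamma<\omega_1$ there is a measure $\nu_{k,\gamma}$ carried by $]\gamma,\omega_1[$ with

$$\tau(\nu_{k,\gamma})=1,\qquad\|V\nu_{k,\gamma}\|\le1/k.$$

For fixed $k$ these measures are bounded on a cofinal set of indices $\gamma$. Replacing each of them by a later one, we may assume they are bounded for all $\gamma$. Each measure has countably many atoms, so there is a limit ordinal $\lambda<\omega_1$ such that $[0,\lambda[$ carries $\nu_{k,\gamma}$ for all $k$ and all $\gamma<\lambda$. For each $k$, $\nu_{k,\gamma}\to\delta_\lambda$ as $\gamma\uparrow\lambda$. Hence $\|x_\lambda\|\le1/k$ for all $k$, whereas $x_\lambda\ne0$.

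(c) The set $\{x_\gamma\}$ is weak\* sequentially compact and not weak\* closed. If $Z$ were a Grothendieck space, this set would be weakly sequentially compact, hence weakly compact, which is impossible. So there are a weak\* null sequence $(w_m)$ and an element of $Z^{**}$ exceeding 1 at every $w_m$.

Goldstine's theorem provides a bounded sequence $(v_k)$ in $Z$ with $\langle w_m,v_k\rangle\ge1$ for $m\le k$. Let $\psi$ be a weak\* cluster point of $(v_k)$ in $Z^{**}$. Then $\psi(w_m)\ge1$. On a final segment the $x_\gamma$ vanish at all the $v_k$, so that $\psi(x_\gamma)=0$. ∎

**4.3. Theorem.** *If $X$, with its weak\* topology, contains a homeomorphic copy of $\omega_1$, then every ordinal below $\omega_2$ is realized in $Y$.*

*Proof.* Let $(x_\gamma)$ be the copy. It is bounded and eventually constant at each point of $Y$, so it has a limit, which we translate to 0. Write $Y=Z\oplus F$ with $Z$ closed and $\dim F=2$. On a final segment the $x_\gamma$ are nonzero and vanish on $F$. Thus Lemma 4.2 applies to their restrictions to $Z$. With its notation, define the adjoint operator

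$$T(a,\nu)=Ua+V\nu,\qquad\text{where }Ua=\sum a_mw_m.$$

For $p=(a,\nu)\in P_0$ we have

$$\|a\|\le\psi(Tp)\le\|\psi\|\,\|Tp\|,\qquad|\tau(\nu)|\le N(\|Tp\|+\|U\|\,\|a\|).$$

By (7), $\|p\|$ is bounded by a constant multiple of $\|Tp\|$. Lemmas 1.1(b) and 4.1(b) show that $P=TP_0$ is normal and contains convex sets of all successor ranks below $\omega_2$.

By Corollary 2.4, it remains to check that $(-x_{\xi+1})_{\xi<\omega_1}$ is $P$-separated. Otherwise, for some $\xi$,

$$V(\mu-\delta_{\xi+1})=Ua+V\nu$$

with $(a,\nu)\in P_0$ and $\mu$ in the compact set $\overline{\rm co}\{\delta_{\eta+1}:\eta\ne\xi\}$. As $\xi+1$ is isolated, $\mu(\{\xi+1\})=0$. Applying $\psi$ gives $a=0$, so that $\nu\ge0$ by Lemma 4.1(a). But $V$ is injective, so $\nu=\mu-\delta_{\xi+1}$ has a negative atom. This is a contradiction. ∎

In particular $\Delta(C[0,\omega_1])=[0,\omega_2[$, by Proposition 1.3(a).

In the next theorem PFA is used only through three known consequences.

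(P1) Every compact Hausdorff space of weight at most $\aleph_1$ is sequentially compact. This is a standard consequence of Martin's axiom for $\aleph_1$.

(P2) Every Banach space of density $\aleph_1$ has an uncountable biorthogonal system (Todorcevic [15]).

(P3) Every regular, sequentially compact, noncompact space of character at most $\aleph_1$ contains a copy of $\omega_1$. See Dow and Tall [4]: their Theorem 1.1 is stated for a variant of PFA, and the paragraph after their Corollary 1.2 records it for PFA.

We also recall two classes of compact subsets of a product $\mathbb R^\Gamma$. Up to homeomorphism, a *Corson compact* is one whose points are all countably supported, and a *Valdivia compact* is one in which the countably supported points are dense.

**4.4. Theorem.** *Assume either that PFA holds or that the dual ball of $Y$ is a Valdivia compact.*

(a) *If $Y$ is reflexive or separable, all members of $\Delta(Y)$ are countable.*

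(b) *If $Y$ is nonreflexive, nonseparable and has property* (C), *then $\omega_1$ is realized in $Y$ and is the largest member of $\Delta(Y)$.*

(c) *If $Y$ fails property* (C), *every ordinal below $\omega_2$ is realized in $Y$.*

*In particular, under either assumption, $Y$ has property* (C) *iff all its defects are at most $\omega_1$.*

*Proof.* Assertion (a) and the upper estimate in (b) are contained in Proposition 1.3.

Assume PFA. In case (b), choose a nonreflexive closed subspace $Z$ of density $\aleph_1$. By (P1) it is not a Grothendieck space. By (P2) and Theorem 3.4, $\omega_1$ is realized in $Z$, hence in $Y$.

In case (c), Pol's theorem shows that the compact space $B$ has uncountable tightness. By Arhangel'skii's theorem (see [8]) it contains a free sequence $(x_\gamma)_{\gamma<\omega_1}$. This means that, for each $\xi$, the closures of $\{x_\gamma:\gamma<\xi\}$ and $\{x_\gamma:\gamma\ge\xi\}$ are disjoint. Two disjoint compact subsets of $X$ have disjoint restrictions to some finite-dimensional subspace of $Y$. So the sequence remains free when restricted to a suitable closed subspace $Z$ of density at most $\aleph_1$. Consider

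$$\Sigma=\bigcup_{\xi<\omega_1}\overline{\{x_\gamma|_Z:\gamma<\xi\}}.$$

This regular space has weight at most $\aleph_1$. Each of its sequences lies in a compact subset, so it is sequentially compact by (P1). It is not compact, because the free sequence has no cluster point in $\Sigma$ as $\gamma\uparrow\omega_1$. By (P3) it contains a copy of $\omega_1$, and Theorem 4.3 applies to $Z$.

Now assume that $B$ is a Valdivia compact. By a theorem of Deville and Godefroy [3], either $B$ contains a copy of $[0,\omega_1]$ or it is a Corson compact. In the first case Theorem 4.3 gives the conclusion of (c), and (C) fails by Proposition 1.3(d). In the second case $Y$ has property (C) and a Markushevich basis, and $B$ is sequentially compact (see [7]). Theorem 3.4 then gives (b). ∎

Thus, without any additional axiom, the largest defect is $\omega_1$ in every nonreflexive, nonseparable, weakly compactly generated space, whatever its density.

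**4.5. Remark.** The assumption of Theorem 4.4 cannot simply be dropped. Under the continuum hypothesis, Kunen constructed a nonseparable space $Y=C(K)$ which is hereditarily Lindelöf in its weak topology (see [10]). This space is nonreflexive and has property (C). It has no strictly decreasing $\omega_1$-sequence of closed convex sets. Translating so that $0\in K_0$ and taking polars, we see that its dual has no long chain $(K_\xi)$. All its defects are therefore countable, and (b) fails.

We do not know whether (c) holds for all Banach spaces without additional axioms.

## 5. Application to Conjugate Functions

Following [2, Definition 4.1], let ${\rm els}\,g_n$ be the function on $Y$ whose epigraph is the norm limit inferior of the epigraphs of the $g_n$. Let ${\rm eli}\,g_n^*$ be the function on $X$ whose epigraph is the $c$-limit superior of the epigraphs of the conjugates. By [2, Proposition 4.3],

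$$({\rm els}\,g_n)^*\le{\rm eli}\,g_n^*.$$

The ordinals found above measure the gap in this inequality, even for the multiples of a single penalty function.

**5.1. Corollary.** *Let $\alpha\in\Delta(Y)$ be infinite. There is a continuous sublinear function $g\ge0$ on $Y$ such that, for $g_n=ng$, the epigraph of ${\rm eli}\,g_n^*$ is a convex set of order $\alpha$ whose closure is the epigraph of $({\rm els}\,g_n)^*$.*

*Proof.* By Definition 1.2 there is a convex cone $C\subset X$ of order $\alpha=2+\alpha$. Let $g$ be the support function of $M=\overline{C\cap B}$. The functions $g_n$ increase to the indicator function of $C^\circ\subset Y$. This function is therefore ${\rm els}\,g_n$, and its conjugate has epigraph $\overline C\times\mathbb R_+$.

The epigraphs of the $g_n^*$ are the increasing sets $nM\times\mathbb R_+$. Their $c$-limit superior is $C^{(2)}\times\mathbb R_+$, which has order $\alpha$ and closure $\overline C\times\mathbb R_+$. ∎

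By Theorem 3.2, no fixed ordinal number of passages to $c$-limits closes this gap in all Banach spaces.

## References

1. A. Avilés, M. A. Taylor, and P. Tradacete, Order closure, order adherence and Fatou norms, arXiv:2609.06689 (2026).
2. L. Contesse and J.-P. Penot, Continuity of the Fenchel correspondence and continuity of polarities, *J. Math. Anal. Appl.* **156** (1991), 305–328.
3. R. Deville and G. Godefroy, Some applications of projective resolutions of identity, *Proc. London Math. Soc.* **67** (1993), 183–199.
4. A. Dow and F. D. Tall, PFA(S)[S] and countably compact spaces, *Topology Appl.* **230** (2017); arXiv:1607.04368.
5. D. García, O. F. K. Kalenda, and M. Maestre, Envelopes of open sets and extending holomorphic functions on dual Banach spaces, *J. Math. Anal. Appl.* **363** (2010), 663–678.
6. A. S. Granero, M. Jiménez, A. Montesinos, J. P. Moreno, and A. Plichko, On the Kunen–Shelah properties in Banach spaces, *Studia Math.* **157** (2003), 97–120.
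7. P. Hájek, V. Montesinos, J. Vanderwerff, and V. Zizler, "Biorthogonal Systems in Banach Spaces," Springer, New York, 2008.
8. I. Juhász, "Cardinal Functions in Topology: Ten Years Later," Mathematisch Centrum, Amsterdam, 1980.
9. G. Martínez-Cervantes and A. Poveda, On the property (C) of Corson and other sequential properties of Banach spaces, *J. Math. Anal. Appl.* **527** (2023).
10. S. Negrepontis, Banach spaces and topology, *in* "Handbook of Set-Theoretic Topology," pp. 1045–1142, North-Holland, Amsterdam, 1984.
11. M. I. Ostrovskii, Weak\* closures and derived sets in dual Banach spaces, *Note Mat.* **31** (2011), 129–138.
12. M. I. Ostrovskii, Weak\* closures and derived sets for convex sets in dual Banach spaces, *Studia Math.* **268** (2023); cited from arXiv:2112.04670.
13. R. Pol, On a question of H. H. Corson and some related problems, *Fund. Math.* **109** (1980), 143–154.
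14. Z. Silber, Weak\* derived sets of convex sets in duals of non-reflexive spaces, *J. Funct. Anal.* **281** (2021), 109259.
15. S. Todorcevic, Biorthogonal systems and quotient spaces via Baire category methods, *Math. Ann.* **335** (2006), 687–715.
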